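# Discovering Any Informative Set of Tree Patterns Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what can be discovered efficiently in a collection of labeled ordered trees when a single pattern separates the positive documents from the negative ones without error. We show that it is NP-hard to find any set of patterns that predicts the class noticeably better than a coin toss, however the patterns are combined. For binary trees with $n$ nodes and two labels, the result covers $2^{n^{1-\varepsilon}}$ patterns and advantage $2^{-n^{1-\varepsilon}}$. For trees of depth two, we prove a similar result against all classifiers of subexponential rank, including deterministic automata and multipass streaming algorithms. These results give a dichotomy by depth and branching for every impurity function. We also show that, under the strong exponential time hypothesis, exhaustive search is essentially optimal for targets of bounded size.

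## 1 Introduction

XML documents, Web pages and parse trees are naturally modeled as labeled ordered trees. Abe, Kawasoe, Asai, Arimura and Arikawa [1] studied *optimized pattern discovery* for such data: given positive and negative documents, find the tree pattern whose occurrences best separate them. Their algorithm OPTT finds an optimal pattern with at most $k$ nodes in time $O(k^{k+1}b^kN)$, where $b$ is the maximum branching and $N$ is the size of the database. For patterns of unbounded size, they showed that agreement is NP-hard to approximate within any ratio below $770/767$.

Many applications need much less than an optimal pattern. Boosting asks only for a pattern slightly correlated with the class [14]. Rule sets and decision trees combine many imperfect patterns [5, 19]. The basic question is therefore whether an efficient miner can find *anything informative* when the data have a perfect explanation. In this paper, we show that it cannot.

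### 1.1 Main Results

Let $n$ be the maximum size of a document. Our first result concerns binary trees with two labels (Theorem 1). Given a sampler for the documents, it is NP-hard to distinguish the following cases:

- One pattern classifies every document correctly.
- For every $K$, every function of $K$ patterns has advantage at most $K\cdot 2^{-n^{1-\varepsilon}}$.

The sizes of the patterns and the combining function are unrestricted. The exponent is essentially optimal, since a fixed list of $8^n$ patterns determines every document.

Our second result concerns a perfect pattern with only $k$ nodes (Theorem 2). Under the randomized strong exponential time hypothesis (SETH), finding any informative set of patterns takes time $b^{k-O(1)}$. Thus the exponent of OPTT is optimal up to an additive constant, even for this much weaker goal.

Our third result allows classifiers that are not built from patterns (Theorem 3). On trees of depth two with two labels, a pattern is just a binary subsequence. We show that such a pattern is NP-hard to learn with advantage $2^{-n^\delta}$ by any classifier of rank at most $2^{n^\delta}$, for a constant $\delta>0$. This includes deterministic automata with $2^{n^\delta}$ states.

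Finally, we obtain a dichotomy (Theorem 4). Fix any alphabet with at least two labels, any bounds on depth and branching, and any impurity function. Then either an optimal pattern can be found in polynomial time, or it is NP-hard to distinguish a perfect split from the absence of any split with inverse-polynomial relative gain.

Theorems 1, 3 and 4 are proved directly from 3SAT, without the PCP theorem.

### 1.2 Organization

Section 2 gives definitions. Section 3 treats sets of patterns, and Section 4 treats trees of depth two. Section 5 derives the consequences for learning and optimization. Section 6 concludes.

### 1.3 Related Works

The ratio $770/767$ in [1] is inherited from Boolean conjunctions. Feldman [7] improved the ratio for conjunctions to $2-\varepsilon$, with subconstant $\varepsilon$ under a quasi-polynomial assumption. Such results require noise, since a consistent conjunction is easy to find.

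For noise-free data, Angluin *et al.* [3] showed that subsequence patterns are NP-hard to learn properly. Over larger alphabets and under cryptographic assumptions, they also excluded all efficient hypotheses. Attias *et al.* [4] record the binary case of that question as open. Our Theorem 3 uses two letters and a worst-case assumption, but restricts the rank of the hypothesis.

NP-hardness with enlarged hypothesis classes is known for other targets. Pitt and Warmuth [17] and Chalermsook *et al.* [6] treat general automata, with polynomial gaps in size. Khot and Saket [12] treat intersections of two halfspaces, with functions of constantly many halfspaces as hypotheses. Hirahara [10] treats programs, using secret sharing.

We use several existing ideas:

- Logical gadgets for subtree and subsequence matching appear in [2, 3], and monotone branching programs appear in [15].
- The tables and moment constraints in Lemma 3 come from the recent polynomial-factor hardness proofs for codes and lattices; see OpenAI [16], Hair and Sahai [9], and Gao [8]. We give a short proof of the version we need.
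- Koch *et al.* [13] turn parity checks into instances of weak learning.
- Lemma 4 is a form of Sherstov's pattern matrix argument [18].

## 2 Preliminaries

### 2.1 Labeled Ordered Trees

We write $\ell(A_1,\dots,A_j)$ for the tree with root label $\ell$ and subtrees $A_1,\dots,A_j$. The subtree of $T$ formed by a node $v$ and all its descendants is $T_v$.

The relation $\ell(P_1,\dots,P_i)\sqsubseteq\ell'(D_1,\dots,D_j)$ holds if $\ell=\ell'$ and there are indices $j_1<\dots<j_i$ with $P_a\sqsubseteq D_{j_a}$ for all $a$. This relation is transitive. A pattern $T$ *occurs* in $D$ if $T\sqsubseteq D_v$ for some $v$. We then write $T(D)=1$, and otherwise $T(D)=0$.

This is the matching relation of [1], and it is decidable in polynomial time. A matching is injective and preserves labels, parents and sibling order. In particular, its image is connected.

Depth is measured in nodes. We identify a binary word with the *star* whose root has label $0$ and whose leaves spell the word. For nonempty words, occurrence is then the subsequence relation.

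### 2.2 Optimized Pattern Discovery

An *impurity function* is a concave function $\psi$ on $[0,1]$ with $\psi(0)=\psi(1)=0<\psi(1/2)$. Examples are the classification error, the entropy and the Gini index. Put $I(x,y)=(x+y)\psi(x/(x+y))$ and $I(0,0)=0$. The cost of a pattern $T$ on a sample is
$$\Psi(T)=I(x_0,y_0)+I(x_1,y_1),$$
where $x_a$ and $y_a$ count the positive and negative documents with $T(D)=a$. The empty pattern $\bot$ occurs in every document, so $\Psi(\bot)$ is the cost of making no split.

A *source* is a circuit that samples a pair of trees $(D_0,D_1)$. An *example* is $(D_\xi,\xi)$ for an independent fair bit $\xi$. The *advantage* of a classifier $h$ with values in $[0,1]$ is
$$\operatorname{adv}(h)=|\mathbf E\,h(D_1)-\mathbf E\,h(D_0)|.$$
A Boolean classifier has accuracy at most $(1+\operatorname{adv}(h))/2$. A pattern *separates* the pair if $T(D_0)\ne T(D_1)$. For every $F:\{0,1\}^K\to[0,1]$, the union bound gives
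$$\operatorname{adv}\big(F(T_1,\dots,T_K)\big)\le\sum_{i=1}^K\Pr[T_i\text{ separates the pair}].\tag{1}$$

Throughout, $\varphi$ is a 3-CNF formula with $\nu$ variables and $\mu$ clauses, each on three distinct variables. By padding, we assume that its length $|\varphi|$ is sufficiently large.

### 2.3 Classifiers of Low Rank

Let $h$ be a function on binary words of a fixed length. Each cut position gives a matrix whose rows are prefixes, whose columns are suffixes, and whose entries are the values of $h$. The *rank* of $h$ is the largest real rank of these matrices. Fixing some input bits does not increase it.

A deterministic or weighted automaton with $W$ states has rank at most $W$. Hence a pattern has rank $O(n)$ on stars with $n$ nodes. A deterministic algorithm making $p$ passes with $s$ bits of memory has rank $2^{O(ps)}$, whatever its running time, because the states at its crossings of a cut partition the matrix into constant rectangles.

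## 3 Hardness of Discovering a Set of Patterns

In this section, a positive document is a negative document with one additional random subtree. We arrange that a pattern has a noticeable chance of detecting this subtree only if it encodes a solution to a hard problem.

### 3.1 Hiding a Subtree

Let $B$ be a fixed tree and $R$ a random tree. Let $\rho$ be an independent uniform word in $\{0,1\}^t$. Write $\rho[A]$ for the downward path labeled by $\rho$ with $A$ attached below its last node, and $\rho[\,]$ for the bare path. Define a source by
$$D_0=0(\rho[B],\rho[\,]),\qquad D_1=0(\rho[B],\rho[R]).\tag{2}$$
Let $n$ bound the size of $D_1$. We call a pattern $Q$ *exposed* if $Q\sqsubseteq R$ and $Q\not\sqsubseteq B$, or if $Q$ occurs in $R$ but not in $B$. This is an event depending on $R$.

**Lemma 1.** *Suppose that $\Pr[T_v\text{ is exposed}]\le\eta$ for every node $v$ of $T$. Then $T$ separates the pair (2) with probability at most $n2^{-t}+t\eta$.*

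*Proof.* We may assume $|T|\le n$. Since $D_0\sqsubseteq D_1$, separation means that $T$ occurs in $D_1$ but not in $D_0$. The image of a matching then meets $R$. Being connected, it contains exactly the last $j$ nodes of the right path, for some $0\le j\le t$.

If $j=t$, some downward path of $T$ spells $\rho$. There are at most $n$ downward paths with $t$ nodes in $T$, so this has probability at most $n2^{-t}$.

If $j=0$, then $T$ occurs in $R$ but not in $B$, so $T$ is exposed.

If $0<j<t$, then $T$ is a path of $j$ nodes above a subtree $Q\sqsubseteq R$, and $Q$ is determined by $T$ and $j$. If $Q\sqsubseteq B$, then $T$ would occur in $\rho[B]$. Hence $Q$ is exposed. Summing over $j$ proves the lemma. □

### 3.2 The Case of Unbounded Pattern Size

Write $\bullet$ for a leaf labeled $0$, and put $\langle A\rangle=0(A)$ and $\langle A,A'\rangle=0(A,A')$. Let
$$A_0=\langle\langle\bullet\rangle\rangle,\qquad A_1=\langle\bullet,\bullet\rangle,\qquad A_*=\langle\langle\bullet\rangle,\bullet\rangle.$$
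The trees $A_0$ and $A_1$ are incomparable under $\sqsubseteq$, and both lie below $A_*$.

Assume that $\nu$ and $\mu$ are powers of two, by adding unused variables and repeating clauses. Let $[X_1,\dots,X_j]$ be the complete binary tree, labeled $0$, whose $j$ leaves are replaced by $X_1,\dots,X_j$. Let ${\uparrow}X$ be $X$ placed below a path of $\log_2\mu$ nodes labeled $0$.

Toss one fair coin to choose $G=\langle A_0,A_1\rangle$ or $G=\langle A_1,A_0\rangle$. Using lists of length $\nu$, put
$$R_0={\uparrow}[G,\dots,G],\qquad U_0={\uparrow}[\langle A_*,A_*\rangle,\dots,\langle A_*,A_*\rangle].$$
For a clause $C$, let $Y_C=[G_1,\dots,G_\nu]$, where:

- $G_i=\langle A_\beta,A_\beta\rangle$ if variable $i$ appears in $C$ and the value $\beta$ falsifies its literal;
- $G_i=\langle A_*,A_*\rangle$ if variable $i$ does not appear in $C$.

Put $Y_0=[Y_{C_1},\dots,Y_{C_\mu}]$. With $R_j'$ an independent copy of $R_j$, define
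$$R_{j+1}=\langle\langle R_j,R_j'\rangle\rangle,\qquad U_{j+1}=\langle\langle U_j,U_j\rangle\rangle,\qquad Y_{j+1}=\langle\langle Y_j,U_j\rangle,\langle U_j,Y_j\rangle\rangle.$$
We always have $R_j\sqsubseteq U_j$. All three trees have size $O((j+1)2^j|\varphi|^2)$.

**Lemma 2.** *For every $j\ge0$, the following hold.*

*(a) If $\varphi$ is satisfiable, there is a pattern $P_j$ such that $P_j\sqsubseteq R_j$ always holds and $P_j\not\sqsubseteq Y_j$.*

*(b) If $\varphi$ is unsatisfiable, every $Q\not\sqsubseteq Y_j$ satisfies $\Pr[Q\sqsubseteq R_j]\le2^{-2^j}$.*

*Proof.* (a) For a satisfying assignment $\sigma$, let
$$P_0={\uparrow}[\langle A_{\sigma_1}\rangle,\dots,\langle A_{\sigma_\nu}\rangle],\qquad P_{j+1}=\langle\langle P_j,P_j\rangle\rangle.$$
Then $P_j\sqsubseteq R_j$ for all outcomes of the coins. If $P_0\sqsubseteq Y_0$, then some $Y_C$ has $\langle A_{\sigma_i}\rangle\sqsubseteq G_i$ for all $i$. This says that $\sigma$ falsifies $C$, a contradiction. Finally, $P_{j+1}\sqsubseteq Y_{j+1}$ would imply $P_j\sqsubseteq Y_j$.

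(b) For $j=0$, suppose that $Q$ lies below both values of $R_0$. We show that $Q\sqsubseteq Y_0$.

Let $g$ be a subtree of $Q$ rooted at the depth of the copies of $G$. Then $g$ lies below both values of $G$. It follows that $g\sqsubseteq\langle A_\beta,A_\beta\rangle$ for some $\beta$. This is immediate if $g$ has at most one child. If it has two, each child lies below both $A_0$ and $A_1$.

Fix a root-preserving matching of $Q$ into one value of $R_0$. The $i$-th copy of $G$ receives at most one such $g$. Let $\sigma_i$ be the corresponding $\beta$, or $0$ if there is none. The assignment $\sigma$ falsifies some clause $C$. Therefore $Q\sqsubseteq{\uparrow}Y_C\sqsubseteq Y_0$.

For the induction step, let $Q\not\sqsubseteq Y_{j+1}$. We may assume $Q\sqsubseteq U_{j+1}$. Then $Q$ has one of the forms
$$\bullet,\qquad\langle\bullet\rangle,\qquad\langle\langle Q_1\rangle\rangle,\qquad\langle\langle Q_1,Q_2\rangle\rangle,$$
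with $Q_i\sqsubseteq U_j$. The first three lie below $Y_{j+1}$. So does the fourth if either $Q_i\sqsubseteq Y_j$. Thus $Q$ has the fourth form, and neither $Q_i$ lies below $Y_j$. By independence,
$$\Pr[Q\sqsubseteq R_{j+1}]=\Pr[Q_1\sqsubseteq R_j]\Pr[Q_2\sqsubseteq R_j']\le2^{-2^{j+1}}.\qquad\square$$

**Theorem 1.** *For every $0<\varepsilon<1$, a deterministic polynomial-time reduction maps $\varphi$ to a source of trees with two labels, branching at most two, and maximum size $n\ge|\varphi|$, such that:*

*(a) If $\varphi$ is satisfiable, some pattern occurs in every positive document and in no negative document.*

*(b) If $\varphi$ is unsatisfiable, every pattern separates the pair with probability at most $2^{-n^{1-\varepsilon}}$. Hence every function of $K$ patterns has advantage at most $K\cdot2^{-n^{1-\varepsilon}}$.*

*Proof.* Let $t=2^j$ be the least power of two with $t\ge|\varphi|^{\lceil4/\varepsilon\rceil}$. Use the source (2) with
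$$R=1(R_j),\qquad B=1\big(Y_j,\,1(\langle U_j\rangle)\big).$$
Its size is $n=O(t\log t\,|\varphi|^2)\le t^{1+\varepsilon/2+o(1)}$.

(a) The pattern $T=1(P_j)$ occurs in $R$. Its top three levels consist of a node labeled $1$, a unary node labeled $0$, and a binary node labeled $0$. In $D_0$, this configuration cannot start on either path, because the first binary node below a path, if there is one, has label $1$. It cannot start at the root of $1(\langle U_j\rangle)$, whose grandchild is unary. The only remaining node labeled $1$ is the root of $B$. An occurrence there would give $P_j\sqsubseteq Y_j$, contrary to Lemma 2.

(b) A pattern that occurs in $R$ below its root occurs in $U_j$, and hence in $B$. So a pattern can be exposed only if it has the form $1(Q)$ with $Q\not\sqsubseteq Y_j$ and $Q\sqsubseteq R_j$. By Lemma 2, this has probability at most $2^{-t}$. Lemma 1 bounds the probability of separation by $(n+t)2^{-t}\le2^{-n^{1-\varepsilon}}$. Now apply (1). □

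### 3.3 The Case of Bounded Pattern Size

We use the following theorem of Karthik, Laekhanukit and Manurangsi [11]. Assume randomized SETH, and fix integers $s\ge r\ge2$ and a real $\gamma>0$. Then no randomized $O(b^{r-\gamma})$-time algorithm finds a dominating set of size at most $s$ in every $b$-vertex graph that has one of size $r$.

In the next theorem, drawing an example costs time equal to its size.

**Theorem 2.** *Assume randomized SETH, and fix integers $k\ge7$ and $c\ge1$. Consider sources with $b+3$ labels, branching at most $b$, and documents of size $O(b^3)$, which some $k$-node pattern classifies without error. No randomized $O(b^{k-3})$-time algorithm, drawing examples from any such source, outputs with probability at least $2/3$ a list of patterns some function of which has advantage at least $b^{-c}$.*

*Proof.* Put $r=k-1$ and $s=r(k+c+2)$. Let a graph on a set $V$ of $b$ vertices have a dominating set of size $r$. We may assume that no single vertex dominates it.

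Use the labels $0,1,2$ and the vertices. For $X\subseteq V$, let $S(X)$ have root label $2$ and leaves listing $X$ in a fixed order of $V$. Let $Z$ have root label $0$ and children $S(V\setminus N[v])$ for $v\in V$, where $N[v]$ is the closed neighborhood. Then $S(X)$ occurs in $Z$ exactly when $X$ is not dominating.

Let $w$ be the largest power of two not exceeding $b^{1/r}$, and choose a uniform coloring $\chi:V\to\{1,\dots,w\}$. Let $R$ have root label $1$ and one child $0(S(\chi^{-1}(J)))$ for each set $J$ of $r$ colors. There are at most $b$ such sets. Let $B=1(Z,\dots,Z)$ have equally many children. Use (2) with $t=\lceil(k+c+4)\log_2b\rceil$. For a dominating set $X$ of size $r$, the $k$-node pattern $S(X)$ classifies this source without error.

Call $T$ *revealing* if some $T_v$ equals $S(X)$ for a dominating set $X$ with $|X|\le s$. Let $Q$ be a subtree $T_v$ of a nonrevealing pattern, and assume that $Q$ occurs in some value of $R$. Each node of $Q$ labeled $2$ is then the root of some $S(X)$.

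If none of these sets is dominating, then $Q$ occurs in $B$, and $Q\sqsubseteq B$ whenever $Q\sqsubseteq R$. So $Q$ is never exposed. Otherwise, fix one that is dominating. It has more than $s$ vertices, and exposure forces it to receive at most $r$ colors. This has probability at most
$$b(r/w)^s=O(b^{-k-c-1}).$$
By Lemma 1, a nonrevealing pattern therefore separates the pair with probability at most $b^{-k-c}$, for large $b$.

By (1), a successful output contains a revealing pattern. The output has $O(b^{k-3})$ nodes, and each can be tested in time $O(b)$. Examples can be generated in time nearly linear in their size. We thus find a dominating set of size at most $s$ in time $b^{r-1+o(1)}$, contrary to [11]. □

For these sources there are $O(b^k)$ possible targets, so $O(\log b)$ examples suffice for constant accuracy. On such a sample, OPTT runs in time $O(b^{k+3}\log b)$.

## 4 Hardness at Depth Two

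### 4.1 Overview of the Reduction

An informative set of patterns is easy to find for stars. The largest $j$ such that $0^i1^j$ is a subsequence of a word is the number of ones after its $i$-th zero. Hence $O(n^2)$ fixed patterns determine the document. We show that it is still hard to find a predictor of low rank.

First, we turn $\varphi$ into linear equations whose sparse solutions certify satisfiability. Next, we use the equations to hide a bit in a word. Finally, we encode the word so that a sparse solution yields a subsequence pattern that recovers the bit.

### 4.2 Equations with Sparse Solutions

**Lemma 3.** *Given $\varphi$ and $L\ge1$, one can construct in time $\operatorname{poly}(|\varphi|,L)$ a system $Au=c$ over $\mathbb F_2$, with $c\ne0$, whose unknowns form $G$ groups of size $q$, such that:*

*(a) If $\varphi$ is satisfiable, some solution has at most one $1$ in each group.*

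*(b) If some solution has at most $L$ ones in each group, then $\varphi$ is satisfiable.*

*Proof.* Let $\kappa$ be the least power of two with $\kappa\ge2\nu L^2$. Let $q$ be the least power of two exceeding $300\mu^2\nu L\kappa$. Fix distinct elements $a_1,\dots,a_\nu\in\mathbb F_q$.

A *type* is a pair $\tau=(C,\beta)$, where $C$ is a clause and $\beta$ is a satisfying assignment to its three variables. For each type $\tau$ and each $p\in\mathbb F_q$, introduce a group of unknowns $u_{\tau,p,\alpha}$, indexed by $\alpha\in\mathbb F_q$. Put $S_{\tau,p}=\{\alpha:u_{\tau,p,\alpha}=1\}$.

For $f\in\mathbb F_q[Y]$, let $\Lambda_\tau(f)\in\mathbb F_q[X]$ be the polynomial of degree less than $q$ that interpolates
$$p\longmapsto\sum_{\alpha\in S_{\tau,p}}f(\alpha).$$
It is $\mathbb F_q$-linear in $f$ and $\mathbb F_2$-linear in $u$. Impose the following conditions, for all indices and all $0\le j\le3\kappa$:

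1. The sum $\sum_\beta u_{(C,\beta),p,\alpha}$ does not depend on $C$, and $\sum_{\beta,\alpha}u_{(C,\beta),p,\alpha}=1$.
2. $\deg\Lambda_\tau(Y^j)\le\nu j$.
3. If $\tau=(C,\beta)$ and variable $i$ appears in $C$, then $(X-a_i)^j$ divides $\Lambda_\tau((Y-\beta_i)^j)$.

Writing field elements in a binary basis gives polynomially many affine equations over $\mathbb F_2$. Condition 1 makes $c\ne0$.

(a) Given a satisfying assignment $\sigma$, choose a polynomial $Q$ of degree less than $\nu$ with $Q(a_i)=\sigma_i$. Set $S_{\tau,p}=\{Q(p)\}$ for types that agree with $\sigma$, and $S_{\tau,p}=\emptyset$ for the others. For $\deg f\le3\kappa$, the polynomial $\Lambda_\tau(f)$ is $f(Q)$ or $0$, respectively. All three conditions follow.

(b) Consider types $\tau$ and $\tau'$ that give some variable $i$ the values $0$ and $1$, respectively. We claim that $S_{\tau,p}$ and $S_{\tau',p}$ are disjoint for all but at most $6\nu L\kappa$ points $p$.

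Write $\Lambda=\Lambda_\tau$ and $\Lambda'=\Lambda_{\tau'}$. Let $m=\max_p|S_{\tau,p}|$ and $m'=\max_p|S_{\tau',p}|$. We may assume $1\le m,m'\le L$. The polynomial
$$\Delta=\det\big(\Lambda(Y^{j+l})\big)_{0\le j,l<m}$$
is nonzero: at a point with $|S_{\tau,p}|=m$, it is the square of a nonzero Vandermonde determinant. Its degree is less than $\nu L^2$ by condition 2. Define $\Delta'$ likewise. Then $\Delta\Delta'$ is nonzero and has degree less than $\kappa$.

List the polynomials
$$(Y+1)^\kappa Y^j\quad(0\le j<m),\qquad Y^\kappa Y^j\quad(0\le j<m')$$
as $e_1,\dots,e_{m+m'}$. Their pairwise products have degree at most $3\kappa$. Let $\Gamma$ be the matrix with entries $(\Lambda+\Lambda')(e_je_l)$.

Work modulo $(X-a_i)^\kappa$. On polynomials of degree at most $3\kappa$, condition 3 shows that $\Lambda$ vanishes on multiples of $Y^\kappa$, and that $\Lambda'$ vanishes on multiples of $(Y+1)^\kappa$. Also $(Y+1)^{2\kappa}=Y^{2\kappa}+1$. Therefore $\Gamma$ is congruent to the block diagonal matrix with blocks $(\Lambda(Y^{j+l}))$ and $(\Lambda'(Y^{j+l}))$. Hence
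$$\det\Gamma\equiv\Delta\Delta'\not\equiv0.$$

Thus $\det\Gamma$ is a nonzero polynomial of degree at most $6\nu L\kappa$. Away from its roots, $\Gamma(p)$ has rank $m+m'$. But $\Gamma(p)$ is a sum of matrices of rank at most one, indexed by the symmetric difference of $S_{\tau,p}$ and $S_{\tau',p}$. That difference must have $m+m'$ elements, which proves the claim.

There are at most $49\mu^2$ conflicting pairs of types. By the choice of $q$, some $p$ gives disjoint sets for all of them. By condition 1, there is an $\alpha$ such that every clause has a type $\tau$ with $\alpha\in S_{\tau,p}$. No two of these types conflict, so they define a satisfying assignment. □

### 4.3 Hiding a Bit

A *block* is a word $vxyw$ with $v,x,y,w\in\mathbb F_2^q$. Its *value* is $v+x\circ y+w$, where $\circ$ is the coordinatewise product. Let $\mathcal U_z$ be the uniform distribution on blocks of value $z$.

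Take the system of Lemma 3. To hide a bit $\xi$, choose $\zeta$ uniformly subject to $\zeta\cdot c=\xi$, and write $z=A^{\mathsf T}\zeta=(z_1,\dots,z_G)$ according to the groups. Draw the $g$-th block from $\mathcal U_{z_g}$, independently for each $g$. We call the concatenation of these blocks a *round*.

Write $\chi_u(z)=(-1)^{u\cdot z}$. If $Au=c$, then $u\cdot z=\xi$. If $Au\ne c$ and $\xi$ is a fair bit, then $\zeta$ is uniform, and
$$\mathbf E\big[(-1)^\xi\chi_u(z)\big]=\mathbf E(-1)^{\zeta\cdot(Au+c)}=0.\tag{3}$$
A real function on $\mathbb F_2^q$ has *degree at most $L$* if it is a linear combination of characters $\chi_u$ with Hamming weight $|u|\le L$.

**Lemma 4.** *Let $\lambda$ be a function on blocks with $|\lambda|\le1$. Suppose that its matrix, with rows $(v,x)$ and columns $(y,w)$, has rank at most $r$. Then $\bar\lambda(z)=\mathbf E_{\mathcal U_z}\lambda$ is within $\sqrt r\,2^{-L/2}$, at every point, of a function of degree at most $L$.*

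*Proof.* By linear programming duality, it suffices to bound $\sum_z\gamma(z)\bar\lambda(z)$ for functions $\gamma$ such that $\sum_z|\gamma(z)|\le1$ and
$$\hat\gamma(u):=\sum_z\gamma(z)\chi_u(z)=0\qquad\text{for }|u|\le L.$$
By Fourier inversion, the sum equals $\mathbf E[\lambda\Theta]$ over a uniform block, where
$$\Theta=\sum_u\hat\gamma(u)\chi_u(v)\chi_u(w)\chi_u(x\circ y).$$

View $\lambda$ and $\Theta$ as kernels of operators between $L^2$ spaces with uniform probability measures. The characters of $v$ and $w$ split $\Theta$ into an orthogonal direct sum over $u$. The one-bit kernel $(-1)^{xy}$ has operator norm $2^{-1/2}$, so the summand for $u$ has norm $|\hat\gamma(u)|2^{-|u|/2}$. Hence $\|\Theta\|\le2^{-L/2}$.

The operator $\lambda$ has Hilbert–Schmidt norm at most one and rank at most $r$. Its trace norm is therefore at most $\sqrt r$, and $|\mathbf E[\lambda\Theta]|\le\sqrt r\,2^{-L/2}$. □

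The next lemma applies this approximation to all blocks at once.

**Lemma 5.** *Suppose that $\varphi$ is unsatisfiable and $G\le2^{L/4}$. Every function $h$ from rounds to $[0,1]$ of rank $r\le2^{L/14}$ has advantage at most $4G\,2^{-L/4}$ for the hidden bit.*

*Proof.* Let $V_g$ be the span of the functions of block $g$ obtained from $h$ by fixing all other blocks. Choose at most $r$ prefixes spanning the rows at the cut before the block, and at most $r$ suffixes spanning the columns at the cut after it. The corresponding restrictions span $V_g$, so $\dim V_g\le r^2$. Each restriction has rank at most $r$ across the middle of the block. Thus every member of $V_g$ has rank at most $r^3$ there.

Fix a basis of $V_g$, and choose $\dim V_g$ blocks $\omega_{g,i}$ that maximize the absolute determinant of its evaluation matrix. Cramer's rule gives functions $\lambda_{g,i}\in V_g$ such that
$$|\lambda_{g,i}|\le1,\qquad\lambda_{g,i}(\omega_{g,j})=\mathbf 1[i=j],\qquad f=\sum_if(\omega_{g,i})\lambda_{g,i}\quad(f\in V_g).$$
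Interpolating in each block in turn yields
$$h=\sum_{i_1,\dots,i_G}h(\omega_{1,i_1},\dots,\omega_{G,i_G})\prod_g\lambda_{g,i_g}.\tag{4}$$

By Lemma 4, some $p_{g,i}$ of degree at most $L$ is within $r^{3/2}2^{-L/2}$ of $\bar\lambda_{g,i}$. For $a\in\mathbb F_2^q$, define a signed measure on blocks by
$$\mathcal W_{g,a}=\mathcal U_a+\sum_i\big(p_{g,i}(a)-\bar\lambda_{g,i}(a)\big)\delta_{\omega_{g,i}},$$
where $\delta_\omega$ is a unit point mass. Then
$$\|\mathcal W_{g,a}-\mathcal U_a\|_1\le r^{7/2}2^{-L/2}\le2^{-L/4},\qquad\int\lambda_{g,i}\,d\mathcal W_{g,a}=p_{g,i}(a).$$

Let $P(z)$ be the integral of $h$ against the product of the measures $\mathcal W_{g,z_g}$. By (4), $P$ is a linear combination of characters $\chi_u$ for which $u$ has at most $L$ ones in each group. By Lemma 3, none of these vectors solves $Au=c$. Equation (3) now gives
$$\mathbf E[P(z)\mid\xi=0]=\mathbf E[P(z)\mid\xi=1].$$
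On the other hand, expanding the product measure and using $|h|\le1$ gives
$$\big|P(z)-\mathbf E[h\mid z]\big|\le(1+2^{-L/4})^G-1\le2G\,2^{-L/4}.$$
The advantage of $h$ is at most twice this error. □

### 4.4 Decoding by a Pattern

A *monotone program* with parameters $(J,W)$ reads $x\in\{0,1\}^J$ and computes
$$s_0=0,\qquad s_j=f_j(s_{j-1}+\epsilon_jx_j).$$
Here $\epsilon_j\in\{0,1\}$, and $f_j:\{0,\dots,W+1\}\to\{0,\dots,W\}$ is nondecreasing. The program accepts if $s_J$ reaches a specified nonnegative integer threshold.

**Lemma 6.** *For all $J,W\ge1$, there is an encoding $E$ of $J$-bit words, computable in time $\operatorname{poly}(J,W)$, that replaces each bit by one of two fixed words of equal length and has the following property. For every monotone program with parameters $(J,W)$, some binary word is a subsequence of $E(x)$ exactly when the program accepts $x$.*

*Proof.* Insert $2W+1$ zeros after each input bit, obtaining $\beta_0\cdots\beta_{M-1}$ with $M=J(2W+2)$. We first simulate the program by a counter
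$$c_0=0,\qquad c_{i+1}=c_i+\mathbf 1[\beta_i\ge\pi(i,c_i)],\tag{5}$$
for a suitable table $\pi$ with entries in $\{0,1,2\}$. These entries mean "add one", "add the bit" and "wait", respectively.

We maintain the value $s_j+j(W+1)$ after the $j$-th input bit and its padding. On reading $x_j$, add the bit if $\epsilon_j=1$, and otherwise wait. Relative to $(j-1)(W+1)$, the counter now has a value $a\in\{0,\dots,W+1\}$. It must reach
$$g(a)=f_j(a)+W+1\in[a,\,a+2W+1].$$
Let its value after $l$ padding steps be $\min(a+l,g(a))$. If the trajectories from $a<a'$ meet, their common value is at most $a+l<a'+l$. It therefore equals $g(a')$, and it is at most $g(a)$. Since $g$ is nondecreasing, both trajectories have arrived and will wait. So the trajectories define a consistent table $\pi$. The program accepts exactly when $c_M\ge\theta$, for a suitable integer $\theta\ge0$.

To obtain $E(x)$, replace each $\beta_i$ by
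$$0^{\beta_i}\,1\,0^{1-\beta_i}\,(001)^M.$$
Form an infinite word from *pieces*, numbered from zero. For $0\le i,c<M$, piece $iM+c$ is $0^{\pi(i,c)}1$. All later pieces are $1$.

Match this word greedily as a subsequence of $E(x)$. Starting at the beginning of a piece $0^\pi1$, the text $0^\beta1$ completes that piece exactly when $\beta\ge\pi$. A text segment $0^l1$ with $l\ge2$ completes exactly one piece, whether or not that piece was already started, and ends at a piece boundary.

By induction and (5), exactly $iM+c_i$ pieces are complete after $i$ encoded bits. The required pattern consists of the first $M^2+\theta$ pieces. □

### 4.5 The Case of Low-Rank Classifiers

**Theorem 3.** *There are a constant $\delta>0$ and a deterministic polynomial-time reduction from $\varphi$ to a source of stars with two labels and $n\ge|\varphi|$ nodes such that:*

*(a) If $\varphi$ is satisfiable, some pattern has error at most $2^{-n^\delta}$ on each class.*

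*(b) If $\varphi$ is unsatisfiable, every classifier with values in $[0,1]$ and rank at most $2^{n^\delta}$ has advantage at most $2^{-n^\delta}$.*

*Proof.* Apply Lemma 3 with $L=|\varphi|$. Put
$$H=32G^2L,\qquad B=9G+3,\qquad J=4qGH,\qquad W=BH.$$
The document $D_\xi$ is obtained by concatenating $H$ independent rounds hiding $\xi$ and applying the encoding $E$ of Lemma 6. Its size $n$ is polynomial in $L$. Choose $\delta$ so that $n^\delta\le L/14$.

(a) Take a solution $u$ with at most one $1$ in each group. For a round, define the integer
$$C=\sum_{(g,a):\,u_{g,a}=1}\big(v_{g,a}+x_{g,a}y_{g,a}+w_{g,a}\big).$$
Then $0\le C\le3G$ and $C\equiv u\cdot z=\xi\pmod2$. We replace this parity by a threshold. For $1\le\theta\le3G$, let
$$d_\theta=\Pr[C\ge\theta\mid\xi=1]-\Pr[C\ge\theta\mid\xi=0].$$
Since $C\bmod2=\sum_\theta(-1)^{\theta-1}\mathbf 1[C\ge\theta]$, we have $\sum_\theta(-1)^{\theta-1}d_\theta=1$.

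For either value of $\xi$, the three terms in each summand of $C$ have means $1/2$, $1/4$ and $1/2$. Hence $\sum_\theta d_\theta=0$. The sum over odd $\theta$ is therefore $1/2$, and some $\theta$ satisfies $d_\theta\ge1/(4G)$.

Count the rounds with $C\ge\theta$, and compare the count with the midpoint of its two expectations. By Hoeffding's inequality, this recovers $\xi$ with error at most $\exp(-H/(32G^2))=e^{-L}$.

This test is a monotone program. Its state stores $B$ times the number of successful rounds, plus three times the partial sum for the current round. It adds only the bits selected by $u$, and applies these maps:

- after a selected $v$- or $w$-bit, $s\mapsto3\lceil s/3\rceil$;
- after a selected $y$-bit, $s\mapsto3\lfloor(s+1)/3\rfloor$;
- after any other bit, the identity;
- at the end of a round, additionally $s\mapsto B\lfloor(s+B-3\theta)/B\rfloor$.

The second map turns the contribution $x_{g,a}+y_{g,a}$ into $3x_{g,a}y_{g,a}$. The last map records whether $C\ge\theta$ and clears the partial sum. All maps are nondecreasing, and truncating them at $W$ does not affect reachable states. Lemma 6 gives the required pattern.

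(b) Let $h$ have rank at most $2^{n^\delta}$. Each cut matrix of $h\circ E$ is a submatrix of a cut matrix of $h$. Thus $h\circ E$, and every restriction of it to one round, has rank at most $2^{L/14}$.

Change the hidden bit from $0$ to $1$ in one round at a time. By Lemma 5, each change alters the expectation by at most $4G\,2^{-L/4}$. Since $G$ and $H$ are polynomial in $L$,
$$\operatorname{adv}(h)\le4GH\,2^{-L/4}\le2^{-n^\delta}.\qquad\square$$

## 5 Consequences for Pattern Discovery

### 5.1 Weak Learning

Consider a randomized algorithm that runs in time polynomial in $n$. It receives independent documents with two labels and at most $n$ nodes, drawn from an arbitrary distribution and classified without noise by an unknown pattern.

**Corollary 1.** *Fix $c\ge1$. Unless $\mathrm{NP}=\mathrm{RP}$, no such algorithm achieves either of the following with probability at least $2/3$.*

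*(i) On binary trees, it outputs a list of patterns some function of which has accuracy at least $1/2+n^{-c}$.*

*(ii) On stars, it attains accuracy at least $1/2+n^{-c}$ using a class of polynomial-time evaluable Boolean hypotheses of rank at most $2^{n^\delta}$.*

*Proof.* Run the algorithm, with a time limit, on examples from the corresponding source.

For (i), use Theorem 1. Draw $n^{c+1}$ fresh pairs, and accept $\varphi$ if an output pattern separates one of them. A successful output separates each pair with probability at least $2n^{-c}$. If $\varphi$ is unsatisfiable, the acceptance probability is negligible.

For (ii), use Theorem 3. If $\varphi$ is satisfiable, all the polynomially many examples agree with the target pattern except with negligible probability. Estimate the accuracy of the output to within $n^{-c}/4$ on fresh examples. This distinguishes a successful output from the unsatisfiable case.

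Either algorithm would put 3SAT in BPP, which implies $\mathrm{NP}=\mathrm{RP}$. □

### 5.2 A Dichotomy for Impurity Optimization

We return to the problem of [1], where the sample is given explicitly.

**Theorem 4.** *Fix a polynomial-time computable impurity function and an alphabet with at least two labels. Restrict the documents to depth at most $d$ and branching at most $b$, where $d,b\in\{1,2,\dots,\infty\}$.*

*(a) If $d=1$, or $b=1$, or both bounds are finite, an optimal pattern can be found in polynomial time.*

*(b) Otherwise, for every $c\ge1$, it is NP-hard under randomized reductions to distinguish balanced samples with $\min_T\Psi(T)=0$ from those with*
$$\min_T\Psi(T)\ge(1-n^{-c})\Psi(\bot),$$
*where $n$ is the maximum document size.*

*Proof.* (a) A document contains $O(n^2)$ distinct patterns if $b=1$, and $O(1)$ in the other cases. Enumerate and evaluate them, together with $\bot$. A pattern that occurs nowhere has the same cost as $\bot$.

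(b) Either $d=\infty$ and $b\ge2$, or $b=\infty$ and $d\ge2$. Use Theorem 1 or Theorem 3, respectively. Draw $m=\lceil n^{2c+2}\rceil$ independent documents from each class. If $\varphi$ is satisfiable, with high probability some pattern has cost zero.

Suppose that $\varphi$ is unsatisfiable. At most $8^n$ patterns can occur in the documents of the source, and each has negligible advantage. By Hoeffding's inequality and a union bound, with high probability all patterns satisfy $|x_1-y_1|\le n^{-c}m$.

The function $I$ is concave and homogeneous, hence superadditive. It is also nonnegative, so $I(x,y)\ge2\min(x,y)\psi(1/2)$. Therefore
$$\Psi(T)\ge2\big(m-|x_1-y_1|\big)\psi(1/2)\ge(1-n^{-c})\Psi(\bot).\qquad\square$$

## 6 Conclusion

We showed that a perfect tree pattern can be hidden so well that finding any informative set of patterns is NP-hard. At depth two, weak prediction remains NP-hard for all classifiers of subexponential rank. Guarantees for efficient pattern-based learning must therefore restrict the target or the distribution, even when the data contain no noise.

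We have not optimized the constant $\delta$. Theorem 3 does not cover general nondeterministic automata of polynomial size, or signs of low-rank functions without a margin. The dichotomy for a one-letter alphabet also remains open.
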